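# Absolute Policy Optimization Revisited: A Correction and a Short Proof of Monotonic Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods usually guarantee progress only in expected return. Absolute Policy Optimization (APO) of Zhao et al. (2024a) aims further: its main theorem says that an update never decreases the mean of the return minus $k$ times its variance. We show that this theorem is false as printed. In a four-state decision process, every maximizer of the published surrogate strictly lowers the objective. The cause is one missing absolute value. With that absolute value inserted, and all other terms, constants and hypotheses kept, we prove the theorem in about a page. The proof uses one telescoping identity and one comparison inequality, each twice. Its only imported estimate is Pinsker's inequality.

## 1 Introduction

A trust region method improves a policy by maximizing a surrogate that lies below the true objective and touches it at the current policy. For expected return, this scheme is well understood (Kakade & Langford, 2002; Schulman et al., 2015). A high expectation, however, leaves room for very poor episodes. Zhao et al. (2024a) therefore apply the scheme to the mean minus a multiple of the variance, a level that the return exceeds with quantifiable probability.

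Their proof draws on three lines of work. (i) **State-distribution bounds** (Achiam et al., 2017), rederived through four lemmas, control the mean. (ii) A **coupling lemma** (Schulman et al., 2015) controls the change in values and advantages. (iii) The **variance formula** of Sobel (1982), followed by a matrix perturbation argument, controls the variance. We know of no other proof. Appendix A discusses neighboring results.

We replace the three perturbation arguments with a single inequality. The point is to compare discounted sums state by state, before taking any average or maximum. The average of this inequality gives (i), its maximum gives (ii), and the same inequality with the discount squared gives the perturbation bound in (iii). Sobel's formula and the performance difference identity both come from one telescoping sum.

This paper makes two contributions.

- **A short, self-contained proof** of monotonic improvement for APO with one absolute value inserted (Theorem 1). It covers every discount factor, every $k\ge0$, every policy class, and continuous as well as discrete spaces.
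- **A counterexample** to the statement as printed (Theorem 2). We do not prove the literal published statement, because it is false.

## 2 Problem Formulation

### 2.1 Notations

A Markov decision process (MDP) has standard Borel state and action spaces, a transition kernel $P$, an initial distribution $\mu$, a bounded measurable reward $R(s,a,s')$, and a discount $0\le\gamma<1$. Policies are stationary. We write $\|f\|=\sup|f|$ and $\mu(f)=\mathbb E_{s\sim\mu}f(s)$.

Let $\mathbb E_s^\pi$ denote expectation over one step, $a\sim\pi(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. For $0\le\beta<1$, define
$$
(P_\pi f)(s)=\mathbb E_s^\pi f(s'),\qquad G_\pi^\beta=\sum_{t\ge0}\beta^tP_\pi^t .
$$
The operator $G_\pi^\beta$ preserves inequalities, sends the constant $1$ to $1/(1-\beta)$, and inverts $I-\beta P_\pi$ on bounded functions.

The return of $\pi$ from $s_0$ is $R_\pi(s_0)=\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})$, and its mean is $V_\pi(s_0)$. Put
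$$
A_\pi(s,a,s')=R(s,a,s')+\gamma V_\pi(s')-V_\pi(s),\qquad \omega_\pi(s)=\mathbb E_s^\pi\big[A_\pi(s,a,s')^2\big].
$$
We write $A_\pi(s,a)$ for the average over $s'$. An advantage written without arguments always means the three-argument function. Bellman's equation says that $\mathbb E_s^\pi A_\pi=0$.

### 2.2 Lower Probability Bound of Performance

Let $\mathcal J(\pi)$ and $\mathcal V(\pi)$ be the mean and variance of $R_\pi(s_0)$ when $s_0\sim\mu$. For $k\ge0$, set
$$
\mathcal B_k(\pi)=\mathcal J(\pi)-k\mathcal V(\pi).
$$
By Cantelli's inequality, the return is at least $\mathcal B_k(\pi)$ with probability at least $1-1/(1+k^2\mathcal V(\pi))$. This motivates the objective and is not used in the proofs.

### 2.3 Problem

Given a policy class $\Pi_\theta$ and a current policy $\pi_j\in\Pi_\theta$, we want an update that satisfies $\mathcal B_k(\pi_{j+1})\ge\mathcal B_k(\pi_j)$.

## 3 Absolute Policy Optimization

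The APO update is
$$
\pi_{j+1}\in\operatorname*{argmax}_{\pi\in\Pi_\theta}\mathcal M(\pi),\qquad \mathcal M(\pi)=\mathcal J^l-k\,(MV+VM).\tag{1}
$$
We restate its terms compactly. From now on, $V$, $A$ and $\omega$ without subscripts belong to $\pi_j$. For a candidate $\pi$, let
$$
\bar A(s)=\mathbb E_s^\pi A,\qquad \alpha(s)=\sqrt{\tfrac12\mathcal D_{KL}(\pi\|\pi_j)[s]},\qquad \epsilon=\sup_{s,a}|A(s,a)|,
$$
$$
T=G_{\pi_j}^\gamma\bar A,\qquad c=\frac{4\gamma\epsilon\|\alpha\|^2}{(1-\gamma)^2},
$$
$$
e(s)=|T(s)|+c,\qquad h(s,s')=|\gamma T(s')-T(s)|+(1+\gamma)c .
$$
Divergences may be infinite, with the convention $0\cdot\infty=0$. Writing $MV_{\pi_j}=\mathbb E_{s\sim\mu}\operatorname{Var}R_{\pi_j}(s)$, the terms of (1) are
$$
\mathcal J^l,\ \mathcal J^u=\mathcal J(\pi_j)+\mu(T)\mp\frac{2\gamma\|\bar A\|}{1-\gamma}\,\mu\big(G_{\pi_j}^\gamma\alpha\big),\tag{2}
$$
$$
VM=\mu(V^2)+\big\|e^2+2|V|e\big\|-\min_{y\in[\mathcal J^l,\mathcal J^u]}y^2,\tag{3}
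$$
$$
MV=MV_{\pi_j}+\frac{2\gamma^2\|\alpha\|\,\|\omega\|}{(1-\gamma^2)^2}+\frac{D}{1-\gamma^2},\tag{4}
$$
where
$$
D=\sup_s\Big|\mathbb E_s^\pi\big[A^2+2|A|h+h^2\big]-\omega(s)\Big|.\tag{5}
$$

The published surrogate, which we call $\widetilde{\mathcal M}$, differs only in having $A$ where (5) has $|A|$:
$$
\widetilde D=\sup_s\Big|\mathbb E_s^\pi\big[A^2+2Ah+h^2\big]-\omega(s)\Big|.\tag{6}
$$

**Remark 1 (Matching the published notation).** Our $\|\bar A\|$, $\|\omega\|$, $2\|\alpha\|^2$, $e$ and $h$ are, respectively, the $\epsilon^\pi$, $\|\Omega_{\pi_j}\|_\infty$, $\mathcal D_{KL}^{max}$, $|\eta(s)|_{max}$ and $|H(s,a,s')|_{max}$ of Zhao et al. Their $\frac1{1-\gamma}\mathbb E_{s\sim d^{\pi_j}}f(s)$ is $\mu(G_{\pi_j}^\gamma f)$. Their factor $\|\mu^\top\|_\infty$ equals $1$, as they note.

**Remark 2 (Readings of $h$).** The published formula places $h$ outside the expectation and leaves $s'$ unbound. One can keep $h(s,s')$ inside the expectation, replace it by its supremum over $s'$, or replace it by its supremum over $(s,s')$. Both theorems below hold under all three readings, with the same proofs.

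### 3.1 Theoretical Guarantees for APO

**Theorem 1 (Monotonic improvement, corrected).** *For every $k\ge0$ and every policy $\pi$, we have $\mathcal M(\pi)\le\mathcal B_k(\pi)$, with equality at $\pi=\pi_j$. Consequently, every update (1) satisfies $\mathcal B_k(\pi_{j+1})\ge\mathcal B_k(\pi_j)$.*

The full proof is in Appendix B. The comparison inequality at discount $\gamma$ places $V_\pi-V$ close to $T$. This bounds the mean and gives $|V_\pi|\le|V|+e$ and $|A_\pi|\le|A|+h$. Squaring these bounds and comparing once more, at discount $\gamma^2$, bounds the variance.

**Theorem 2 (The printed statement fails).** *For every $k>0$, there are an MDP with four states, two actions and $\gamma=1/4$, and a policy $\pi_j$, with the following property. The published surrogate $\widetilde{\mathcal M}$ attains its maximum over all stationary policies, and every maximizer $\pi_{j+1}$ satisfies $\mathcal B_k(\pi_{j+1})<\mathcal B_k(\pi_j)$.*

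The example is in Appendix C.1. The proofs of the two theorems are independent.

**Remark 3 (The faulty step).** Let $H=A_\pi-A$. The proof of the MeanVariance bound in Zhao et al. (2024a, Proposition 2) passes from $|H|\le h$ to $\mathbb E[AH]\le\mathbb E[A]\,h$. This can fail when $A$ takes negative values. If only $|H|\le h$ is known, the integrand in (5) is the smallest valid replacement, since
$$
\max_{|H|\le h}(A+H)^2=(|A|+h)^2.
$$
The change is substantive. In our example, the published cross term is quadratic in the step size, while the true one is linear.

## 4 Conclusion and Future Work

The APO guarantee is false as printed and true once one absolute value is inserted. The corrected statement follows from a telescoping sum and a single comparison inequality. These findings concern the exact update and do not bear on the experiments of Zhao et al., which use further approximations.

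The published surrogate, with $h$ outside the expectation, fails to be a lower bound at every $0<\gamma<1$ (Appendix C.2). We have not determined whether its maximizers can also decrease $\mathcal B_k$ when $\gamma$ is close to $1$.

## A Related Works

**Absolute Policy Optimization.** The objective, the surrogate, the split of the variance into two parts, and the idea of treating $A_\pi$ as a perturbation of $A$ all come from Zhao et al. (2024a). Their finite-horizon sequel (Zhao et al., 2024b, Proposition 3) contains a signed cross term of the same form as (6). We have not examined whether its conclusions are affected.

**Policy Improvement Bounds.** Our two lemmas rest on classical ideas. The first part of Lemma 1 is the identity of Kakade & Langford (2002), with the telescoping proof found in Schulman et al. (2015). The second part is the formula of Sobel (1982), a standard tool in sample complexity analysis (Azar et al., 2013).

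Lemma 2 is a form of the simulation lemma (Kearns & Singh, 2002). Achiam (2016) and Achiam et al. (2017) apply the underlying resolvent identity to state distributions, and Zhao et al. apply it in operator norm at discount $\gamma^2$. Our simplification is the observation that its pointwise form supplies every divergence penalty in APO, with the published constants.

**Risk-Sensitive Trust Region Methods.** Bisi et al. (2020) and Zhang et al. (2021) optimize a trade-off involving the variance of the per-step reward, which differs from the variance of the return. Kim & Oh (2022) bound the second moment of a discounted cost using a $\gamma^2$-discounted state distribution. Tangri & Calliess (2026) combine Cantelli's inequality with trust region constraints. These works use other surrogates and do not address update (1).

## B Lower Probability Bound

### B.1 Preliminaries

Pinsker's inequality states that $|\mathbb E_pg-\mathbb E_qg|\le\|g\|\sqrt{2\mathcal D_{KL}(p\|q)}$ for probability measures $p,q$ and bounded measurable $g$. In our notation,
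$$
\big|\mathbb E_{a\sim\pi(\cdot|s)}g(a)-\mathbb E_{a\sim\pi_j(\cdot|s)}g(a)\big|\le2\alpha(s)\|g\|.\tag{7}
$$

**Lemma 1 (Two moments).** *We have $V_\pi-V=G_\pi^\gamma\bar A$ and $\operatorname{Var}R_\pi(s)=(G_\pi^{\gamma^2}\omega_\pi)(s)$.*

*Proof.* For any policy $\rho$ and along any trajectory, telescoping gives
$$
\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})-V_\rho(s_0)=\sum_{t\ge0}\gamma^tA_\rho(s_t,a_t,s_{t+1}),
$$
and both series converge uniformly. Draw the trajectory from $\pi$, starting at $s$.

For the first claim, take $\rho=\pi_j$ and take expectations. For the second, take $\rho=\pi$. The $t$-th term on the right then has mean zero given the history up to $s_t$, so the terms are orthogonal. The mean square of their sum is therefore $\sum_t\gamma^{2t}\,\mathbb E\,\omega_\pi(s_t)$. ∎

Averaging over the initial state gives
$$
\mathcal V(\pi)=\mu\big(G_\pi^{\gamma^2}\omega_\pi\big)+\mu(V_\pi^2)-\mathcal J(\pi)^2,\qquad MV_{\pi_j}=\mu\big(G_{\pi_j}^{\gamma^2}\omega\big).\tag{8}
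$$

### B.2 Comparison Bound

**Lemma 2.** *For bounded measurable $f$ and $0\le\beta<1$, at every state,*
$$
\big|G_\pi^\beta f-G_{\pi_j}^\beta f\big|\le\frac{2\beta\|f\|}{1-\beta}\,G_{\pi_j}^\beta\alpha\le\frac{2\beta\|f\|\,\|\alpha\|}{(1-\beta)^2}.
$$

*Proof.* The function $u=G_\pi^\beta f$ satisfies $(I-\beta P_{\pi_j})u=f+\beta(P_\pi-P_{\pi_j})u$. Applying $G_{\pi_j}^\beta$ gives
$$
u-G_{\pi_j}^\beta f=\beta\,G_{\pi_j}^\beta(P_\pi-P_{\pi_j})u .
$$
By (7) with $g(a)=\mathbb E[u(s')\mid s,a]$, we have $|(P_\pi-P_{\pi_j})u|\le2\alpha\|u\|$. Finally, $\|u\|\le\|f\|/(1-\beta)$ and $G_{\pi_j}^\beta\alpha\le\|\alpha\|/(1-\beta)$. ∎

### B.3 Proof of Theorem 1

Let $\eta=V_\pi-V$, which equals $G_\pi^\gamma\bar A$ by Lemma 1. Since $A(s,\cdot)$ has mean zero under $\pi_j$, (7) gives $\|\bar A\|\le2\epsilon\|\alpha\|$. Lemma 2 with $(\beta,f)=(\gamma,\bar A)$ then yields
$$
|\eta-T|\le\frac{2\gamma\|\bar A\|}{1-\gamma}\,G_{\pi_j}^\gamma\alpha\le c.\tag{9}
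$$

**Mean.** We have $\mu(\eta)=\mathcal J(\pi)-\mathcal J(\pi_j)$. Averaging the first inequality of (9) over $\mu$ therefore gives $\mathcal J^l\le\mathcal J(\pi)\le\mathcal J^u$.

**Variance.** Since $V_\pi=V+\eta$ and $A_\pi=A+\gamma\eta(s')-\eta(s)$, the bound $|\eta-T|\le c$ gives
$$
|V_\pi|\le|V|+e,\qquad |A_\pi|\le|A|+h .
$$
Square the first inequality and average over $\mu$. As $\mathcal J(\pi)\in[\mathcal J^l,\mathcal J^u]$, we obtain
$$
\mu(V_\pi^2)-\mathcal J(\pi)^2\le VM .
$$
Square the second and apply $\mathbb E_s^\pi$ to get $\omega_\pi\le\omega+D$. Lemma 2 with $(\beta,f)=(\gamma^2,\omega)$ now gives
$$
\mu\big(G_\pi^{\gamma^2}\omega_\pi\big)\le\mu\big(G_\pi^{\gamma^2}\omega\big)+\frac D{1-\gamma^2}\le MV .
$$
By (8), $\mathcal V(\pi)\le MV+VM$. Together with the bound on the mean, this proves $\mathcal M(\pi)\le\mathcal B_k(\pi)$.

**Monotonicity.** At $\pi=\pi_j$, the quantities $\alpha,\bar A,T,c,e,h,D$ all vanish. Thus $\mathcal J^l=\mathcal J^u=\mathcal J(\pi_j)$ and, by (8), $MV+VM=\mathcal V(\pi_j)$. Since $\pi_j\in\Pi_\theta$,
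$$
\mathcal B_k(\pi_{j+1})\ge\mathcal M(\pi_{j+1})\ge\mathcal M(\pi_j)=\mathcal B_k(\pi_j).\qquad∎
$$

## C Additional Results

### C.1 Proof of Theorem 2

It suffices to treat $k=1$. For general $k>0$, dividing all rewards by $k$ divides the mean terms by $k$ and the variance terms by $k^2$. The objective and the surrogate then become $1/k$ times those below.

Take $\gamma=1/4$ and actions $a=\pm1$. Let $\pi_j$ be uniform at every state, and let the process begin at *start*. For a candidate $\pi$, let $x\in[-1,1]$ be its mean action at *up*. The first three columns below define the MDP, and the rest follow from the definitions.

| State | Reward | Next state | $V$ | $A$ | $\omega$ | $\bar A$ | $T$ |
|---|---|---|---|---|---|---|---|
| start | $1$ | up or down, equally likely | $0$ | $+1$ if up, $-1$ if down | $1$ | $0$ | $x/8$ |
| up | $a$ | end | $0$ | $a$ | $1$ | $x$ | $x$ |
| down | $-8$ | end | $-8$ | $0$ | $0$ | $0$ | $0$ |
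| end | $0$ | end | $0$ | $0$ | $0$ | $0$ | $0$ |

**The objective decreases whenever $x>0$.** The return is $1+a/4$ or $-1$, each branch having probability $1/2$. Hence
$$
\mathcal J(\pi)=\frac x8,\qquad \mathcal V(\pi)=\frac{33}{32}+\frac x4-\frac{x^2}{64},\qquad \mathcal B_1(\pi)=-\frac{33}{32}-\frac x8+\frac{x^2}{64}.
$$
For $0<x\le1$, this is strictly below $\mathcal B_1(\pi_j)=-33/32$. The variance is bounded away from zero over all policies, as Zhao et al. assume.

**The surrogate is at most $-33/32$ whenever $x\le0$.** The interval $[\mathcal J^l,\mathcal J^u]$ has midpoint $x/8$. Therefore
$$
\mathcal J^l\le0,\qquad VM\ge e(\text{start})^2-(x/8)^2\ge0 .
$$
The term (4), with $\widetilde D$ in place of $D$, is at least $MV_{\pi_j}=33/32$.

**The surrogate exceeds $-33/32$ for some $x>0$.** Let $\pi$ be uniform except at *up*, and let $x\downarrow0$. The divergence at *up* is
$$
\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)=\tfrac12x^2+O(x^4).
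$$
Thus $\|\alpha\|=x/2+O(x^3)$, $c=O(x^2)$, and $e,h=O(x)$. The terms of the surrogate behave as follows.

- By (2), both $\mathcal J^l$ and $\mathcal J^u$ equal $x/8+O(x^2)$.
- The product $|V|e$ vanishes except at *down*, where $e=c$. Hence $VM=O(x^2)$.
- At every state, $\mathbb E_s^\pi A^2=\omega(s)$. Also, $h(s,s')$ has the same value at all possible successors of $s$: only *start* has two, and there $\gamma T(s')-T(s)=\pm x/8$. Hence $\widetilde D=\sup_s|2\bar Ah+h^2|=O(x^2)$.
- The middle term of (4) is $\frac{32}{225}\|\alpha\|=\frac{16}{225}x+O(x^3)$.

Consequently, for small $x>0$,
$$
\widetilde{\mathcal M}(\pi)=-\frac{33}{32}+\Big(\frac18-\frac{16}{225}\Big)x+O(x^2)>-\frac{33}{32}.
$$

Since $\pi_j$ has full support, $\widetilde{\mathcal M}$ is continuous on the compact set $[0,1]^4$ of policies, so it has a maximizer. By the last two steps, every maximizer has $x>0$. By the first, every maximizer lowers $\mathcal B_1$. ∎

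The error described in Remark 3 is visible at *start*. There $H=(x/8)A$, so $\mathbb E[AH]=x/8$ while $\mathbb E[A]=0$.

### C.2 Other Discount Factors

**Proposition 1.** *Fix $0<\gamma<1$ and $k>0$, and use either supremum reading of $h$ from Remark 2. Then some MDP and policies $\pi_j,\pi$ satisfy $\widetilde{\mathcal M}(\pi)>\mathcal B_k(\pi)$.*

*Proof.* Take states $\pm1$ with $s_0=1$, and let each later state be an independent fair sign. The actions are $a\in\{0,1\}$ and the reward is $a(s+Ns')$, where $N\to\infty$. Let $\pi_j$ choose $a=1$ with probability $p=N^{-2}$, and let $\pi$ always choose it.

Then $V(s)=ps$ and $A=(a-p)s+(aN+\gamma p)s'$. The quantities $\epsilon$, $\|\bar A\|$, $\|T\|$ and $\|\omega\|$ are $O(1)$. Since $\|\alpha\|^2=\ln N$, we have $e,h=O(\ln N)$. Moreover, $\mathbb E_s^\pi A^2=N^2+O(1)$, and the cross term in (6) is $2\bar Ah=O(\ln N)$. Therefore
$$
\widetilde{\mathcal M}(\pi)=-\frac{kN^2}{1-\gamma^2}+O(\ln^2N).
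$$
The return under $\pi$ is $1+(N+\gamma)\sum_{t\ge0}\gamma^ts_{t+1}$, so
$$
\mathcal B_k(\pi)=1-\frac{k(N+\gamma)^2}{1-\gamma^2}.
$$
Hence $\widetilde{\mathcal M}(\pi)-\mathcal B_k(\pi)=2k\gamma N/(1-\gamma^2)+O(\ln^2N)$, which is positive for large $N$. ∎
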